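# Observer-by-Observer Optimality of State-Trees for $K$-Step Opacity under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Hadjicostis, and Li verify $K$-step opacity by expanding a state-tree of depth $K$ at every observer state that contains a secret state. This paper asks whether some observers admit a faster method. Let $T$ be the total size of the trees. We show that $k$-SAT with about $\log(T/(K+1)^3)$ variables can be embedded in any prescribed observer. Under the strong exponential time hypothesis (SETH), this excludes time $T^{1-\epsilon}$, even up to a polynomial in the size of the largest estimate. The bound holds on every efficiently constructible and sufficiently dense sequence of observers for which $T$ is polynomially larger than the observer and $K=T^{o(1)}$. It covers weak opacity and, after a necessary correction of the roots of the trees, strong opacity. On the same sequences, we give a polynomial speed-up when the estimates have $O(\log T)$ states. For bounded $K$, this threshold is sharp under randomized SETH. Finally, infinite-step weak and strong opacity are PSPACE-complete on every fixed observer with exponentially growing trees, and belong to coNP on every other fixed observer.

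## I. Introduction

Opacity is the requirement that an intruder, who knows the model of a system but sees only its observable events, never becomes certain of a secret. $K$-step weak opacity [2] protects each of the last $K$ steps separately, whereas $K$-step strong opacity [4] demands one run that is free of secrets over all of them. The infinite-step versions [3], [5] remove the bound $K$. Most verification methods start from the observer, whose states are the estimates of the intruder.

Let $X$ be the set of states and $E_o$ the set of observable events. In [6], $K$-step weak opacity is checked with a two-way observer of size $O(\min\{2^{|X|},|E_o|^K\}2^{|X|})$. In [7] and [8], weak opacity and several forms of strong opacity are checked in time $2^{|X|}$ times a polynomial, independently of $K$. In [9], time $2^{|X|/(2+\epsilon)}$ is excluded for weak opacity under SETH.

In [1], a state-tree of depth $K$ is attached to each estimate that contains a secret state. If the observer has $N$ states, the trees have at most $N(1+|E_o|+\cdots+|E_o|^K)$ nodes, which can be far below $2^{|X|}$. The lower bound of [9] does not concern this regime. Its instances are already hard for current-state opacity, which can be read off the observer.

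This paper determines, under SETH, how far the state-tree method can be improved. A worst-case bound would leave open that many observers are easy. We therefore prescribe the observer and vary only the system behind it, as is done with the network in universally optimal distributed computing [12]. With $T$ denoting the total size of the trees, the results are as follows.

1. Every observer can hide a $k$-SAT instance with about $\log(T/(K+1)^3)$ variables (Theorem 2). Hence, under SETH, the exponent of $T$ cannot be lowered on any sequence of observers satisfying the uniformity and size conditions of Definition 4 (Theorem 3).
2. For strong opacity, the trees must be rooted at transitions of the observer. The test in [1, Theorem 2], which roots them at states, fails on a three-state system. Under SETH, the resulting extra factor $|E_o|$ is unavoidable (Corollary 1).
3. On the sequences in item 1, the trees can be beaten by a polynomial factor if the estimates have $O(\log T)$ states (Theorem 4).
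4. For a fixed observer, infinite-step opacity is PSPACE-complete if the trees grow exponentially, and is in coNP otherwise (Theorem 5).

We claim no new bound in terms of $|X|$ alone. The embedding combines the path numbering of Ball and Larus [13] with the encoding of assignments by residues due to Stockmeyer and Meyer [14]. Its randomized version uses hashing in the manner of Valiant and Vazirani [15]. The speed-up compares forward and backward sets, as in [6], through the orthogonal vectors problem, whose connection to SETH is due to Williams [16]. Theorem 5 is analogous to the classification of containment for a fixed regular language in [20].

## II. Preliminaries

A *system* is a nondeterministic finite automaton $G=(X,E,\delta,X_0)$ with $X_0\ne\emptyset$, a partition $E=E_o\cup E_{uo}$ into observable and unobservable events, and a partition $X=X_S\cup X_{NS}$ into secret and non-secret states. Unreachable states are discarded, and parallel unobservable transitions are merged.

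A *run* is a path that starts in $X_0$, and its *observation* is its sequence of observable events. The run visits a state *in stage $i$* if it does so after exactly $i$ observable events.

For $Z\subseteq X$, let $UR(Z)$ be the set of states reachable from $Z$ by zero or more unobservable transitions. Let $UR_{NS}(Z)$ be the set of states reachable in this way along a path that contains no secret state, endpoints included.

The *observer* is the accessible deterministic automaton with initial state $UR(X_0)$ and transitions $Y\xrightarrow{e}UR(\delta(Y,e))$, for $e\in E_o$, whenever the latter set is nonempty. Its states are called *estimates*. The *width* $w$ of $G$ is the size of its largest estimate.

**Definition 1.** A *frame* $F=(U,E_o,f,u_0,R)$ is an accessible deterministic automaton with a partial transition function $f$ and a nonempty set $R\subseteq U$ of *marked* states. Its size $|F|$ is the number of its states and transitions. A system *realizes* $F$ if there is an isomorphism $u\mapsto Y_u$ from $F$ onto its observer such that $Y_u\cap X_S\neq\emptyset$ exactly when $u\in R$.

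Every system with a secret state realizes a frame, namely its own observer. Logarithms are to base two, and $\tilde O$ hides factors polynomial in $w$, $K$, and $\log|F|$.

SETH [10] states that, for every $\epsilon>0$, there is a $k$ such that no deterministic algorithm decides satisfiability of $k$-CNF formulas with $v$ variables in time $O(2^{(1-\epsilon)v})$. Randomized SETH makes the same assertion for bounded-error algorithms. We use three published results.

* **Sparsification** [11]. For every $k$ and $\eta>0$ there is a $c$ with the following property. In time $2^{\eta v}v^{O(1)}$, a $k$-CNF formula with $v$ variables can be written as a disjunction of at most $2^{\eta v}$ $k$-CNF formulas on the same variables, each with at most $cv$ clauses.
* **Orthogonal vectors** [17], [18]. For every $c\ge1$ there is a $\gamma\in(0,1)$ with the following property. Given two lists of at most $\theta$ subsets of a set of size at most $c\log\theta$, one can decide deterministically in time $O(\theta^{2-\gamma})$ whether a member of the first list is disjoint from a member of the second.
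* **Mortality** [19]. It is PSPACE-complete to decide whether every word over $\{0,1\}$ labels some path of a given nondeterministic automaton.

## III. Opacity Notions

We state the notions of [1] in terms of runs. Let $K\in\mathbb N\cup\{\infty\}$, where $K=\infty$ gives infinite-step opacity. The *window* of an observation $\alpha$ consists of the stages $i$ with $\max\{0,|\alpha|-K\}\le i\le|\alpha|$.

**Definition 2.** A system is *$K$-step weak opaque* if, for every observation $\alpha$ that it generates and every stage $i$ in the window of $\alpha$, some run with observation $\alpha$ visits a non-secret state in stage $i$.

**Definition 3.** A system is *$K$-step strong opaque* if, for every observation $\alpha$ that it generates, some run with observation $\alpha$ visits no secret state in any stage of the window of $\alpha$.

Strong opacity implies weak opacity. The other variants of strong opacity in [8] are not considered here.

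## IV. Verification for $K$-Step Weak and Strong Opacity

This section describes the trees for both notions in a common form. Let $G$ realize $F$.

*Step 1 (roots).* For weak opacity, the roots are the marked states $u$. The root $u$ has *base* $u$ and set $Z_u=Y_u\cap X_{NS}$.

For strong opacity, the roots are the transitions $\rho=(u',e,u)$ of $F$ with $u\in R$. Such a root has base $u$ and set $Z_\rho=UR_{NS}(\delta(Y_{u'},e))$. If $u_0\in R$, there is also an *initial root*, with base $u_0$ and set $UR_{NS}(X_0)$.

*Step 2 (branches).* A *branch* is a pair $(\rho,\beta)$, where $\rho$ is a root and $\beta$ labels a path of $F$ of length at most $K$ from the base of $\rho$. Its length is $|\beta|$. Let $T$ be the number of branches. It depends only on $F$, $K$, and the notion.

*Step 3 (sets).* Put
$$\Phi_e(Z)=\begin{cases}UR(\delta(UR(Z),e))&\text{for weak opacity},\\ UR_{NS}(\delta(Z,e))&\text{for strong opacity}.\end{cases}$$
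The *set of the branch* $(\rho,\beta)$ is obtained from $Z_\rho$ by applying $\Phi_e$ for the events $e$ of $\beta$ in order.

For weak opacity, the branches are exactly the nodes of the state-trees of [1], and the next statement is Theorem 1 of that paper. For strong opacity, the roots differ from those of [1].

**Example 1.** Let $X=\{0,1,2\}$, $X_0=\{0\}$, and $X_S=\{1\}$. The transitions are $0\xrightarrow{a}1$, $1\xrightarrow{\tau}2$, and $0\xrightarrow{b}2$, and only $\tau$ is unobservable. Every run with observation $a$ visits state 1 in its last stage, so the system is not $K$-step strong opaque for any $K$.

The test of [1, Theorem 2] nevertheless accepts it. Its only root is the estimate $\{1,2\}$, which has no successor. It treats state 2 as secret-free there, because $b$ leads to 2 without visiting a secret. In Step 1 above, the root is the $a$-transition, and its set is empty. $\square$

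**Theorem 1.** *A system is $K$-step weak (respectively, strong) opaque if and only if no branch has an empty set.*

*Proof.* Consider a generated observation $\alpha'\beta$, and let $u=f(u_0,\alpha')$.

For weak opacity, the image of $Y_u\cap X_{NS}$ under $\beta$ is nonempty exactly when some run with observation $\alpha'\beta$ visits a non-secret state in stage $|\alpha'|$. Such a run always exists if $u\notin R$. Since $F$ is accessible, the claim follows.

For strong opacity, suppose that $u\in R$. Let $\rho$ be the last transition of $F$ on the path of $\alpha'$, or the initial root if $\alpha'$ is empty. The set of $(\rho,\beta)$ is nonempty exactly when some run with observation $\alpha'\beta$ avoids $X_S$ from stage $|\alpha'|$ on. Every root arises from some $\alpha'$, so an empty set violates opacity.

Conversely, suppose that no set is empty, and take any generated observation. If no stage of its window has a marked estimate, every run avoids $X_S$ in the window. Otherwise, some run avoids $X_S$ from the first such stage on. In the earlier stages of the window, this run lies in estimates without secret states. $\square$

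**Complexity Analysis.** The observer can be built in time $\tilde O(|F|)$. Each map $\Phi_e$ preserves unions, so along a transition of $F$ it is a Boolean matrix with at most $w$ rows and columns. For finite $K$, the test therefore takes time $\tilde O(|F|+T)$. With $N$ estimates and $\ell\ge2$ observable events, $T=O(N\ell^K)$ for weak opacity and $T=O(N\ell^{K+1})$ for strong opacity.

## V. Lower Bounds for $K$-Step Weak and Strong Opacity

Fix a frame $F$, a finite $K$, and one of the two notions. We first distribute the assignments of a formula over the branches. We then build a system that tests these assignments without changing the observer.

### A. Labeling the branches

Let $D$ be the following acyclic multigraph. Its nodes are a source and all pairs $(u,t)$ such that some branch of length $t$ ends at $u$. Each root with base $u$ gives an edge from the source to $(u,0)$. For $t<K$, each transition $(u,e,u')$ gives an edge from the node $(u,t)$ to $(u',t+1)$.

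The branches are exactly the nonempty paths from the source, and $D$ has size $|D|=O((K+1)|F|)$. A branch is *complete* if it ends in a sink of $D$. This means that it has length $K$ or that its last state has no outgoing transition in $F$.

A branch of positive length *returns to* a root $\rho$ if its last state is $\rho$ (weak case) or its last transition is $\rho$ (strong case). Let $g(\rho)$ be the least length of a branch that returns to $\rho$. If there is none, as for the initial root, put $g(\rho)=\infty$. A branch $(\rho,\beta)$ is *maximal* if it is complete and $g(\rho)+|\beta|>K$.

**Lemma 1.** *For some $j$, the set $\mathcal P$ of maximal branches of length $j$ has at least $T/(K+1)^3$ members.*

*Proof.* Every branch extends to a complete one. If a complete branch $(\rho,\beta)$ is not maximal, prepend a branch of length $g(\rho)$ that returns to $\rho$. The result is a longer complete branch. Repeating this operation gives a maximal branch.

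The original branch is determined by this maximal branch and by its own start and end positions in $\{0,\ldots,K\}$. Indeed, a root at position $i\geq1$ is the state reached at that position (weak case) or the $i$-th transition (strong case). There are thus at least $T/(K+1)^2$ maximal branches, and they have at most $K+1$ different lengths. $\square$

A *labeling for $v$ variables* consists of three objects:

* a group $A=\mathbb Z_{q_1}\times\cdots\times\mathbb Z_{q_r}$;
* a decoding map $A\to\{0,1\}^v$ in which each variable depends on one coordinate of $A$;
* a map $\psi$ from the edges of $D$ to $A$.

The *assignment of a branch* is the decoding of the sum of its edge labels.

**Lemma 2.** *Let $v$ be sufficiently large, and let $v+v/\log v\le\log|\mathcal P|$.*

*(a) There is a labeling with all $q_i\le4v^2$ such that every assignment belongs to a branch in $\mathcal P$.*

*(b) There is a random labeling with all $q_i=2$ such that any fixed assignment belongs to a branch in $\mathcal P$ with probability at least $3/4$.*

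*Both can be generated in time $|F|\cdot\mathrm{poly}(K,\log|F|)$.*

*Proof.* (a) Put $d=\lceil2\log v\rceil$ and $r=\lceil v/d\rceil$. By the prime number theorem, there are $r$ distinct primes $q_i$ between $2^d$ and $2^{d+1}\le 4v^2$. Decode the $i$-th block of at most $d$ variables from the low-order bits of the $i$-th coordinate. This decoding is onto, and for large $v$,
$$\log(q_1\cdots q_r)\le(d+1)(v/d+1)\le v+v/\log v\le\log|\mathcal P|.$$

Delete from $D$ the edges of all roots with $g(\rho)\le K-j$. Then $\mathcal P$ is the set of paths from the source to the sinks of the form $(u,j)$. Let $p(x)$ be the number of paths from a node $x$ to these sinks.

Order the edges leaving each node. Give an edge the sum of the values $p(y)$ over the earlier edges leaving the same node, where $y$ denotes the head of such an edge. By backward induction, the paths counted by $p(x)$ have the sums $0,1,\ldots,p(x)-1$. In particular, the branches in $\mathcal P$ have the sums $0,1,\ldots,|\mathcal P|-1$.

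Reduce these numbers modulo each $q_i$, and give the deleted edges the label zero. By the Chinese remainder theorem, the sums over $\mathcal P$ cover $A$.

(b) Take $A=\mathbb Z_2^v$ with the identity as decoding, and choose the labels independently and uniformly. Distinct branches have distinct nonempty edge sets, so their sums are uniform and pairwise independent. The number of branches in $\mathcal P$ with a given sum therefore has mean $\mu=|\mathcal P|2^{-v}\ge4$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $1/4$.

The values $g(\rho)$, $j$, and $p(x)$ are obtained by dynamic programming on $D$. All numbers have $O(\log T)$ bits, and $\log T\le\mathrm{poly}(K,\log|F|)$. $\square$

### B. Realizing the frame

Let $\varphi$ be a $k$-CNF formula with $v$ variables and $m$ clauses, and fix a labeling. For a clause $C$, let $A_C$ be the product of the at most $k$ coordinates of $A$ on which its variables depend. Write $a_C$ for the projection of $a\in A$ onto $A_C$. It is then meaningful to say that an element of $A_C$ falsifies $C$. The system $G_\varphi$ is constructed as follows.

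*Step 1 (hubs).* For each $u\in U$, create a state $h_u$, which is secret exactly when $u\in R$. For each transition $(u,e,u')$ of $F$, add $h_u\xrightarrow{e}h_{u'}$. The state $h_{u_0}$ is initial.

*Step 2 (checkers).* For each node $(u,t)$ of $D$, clause $C$, and $a\in A_C$, create a non-secret state $[u,t,C,a]$, provided that both of the following hold:

1. if $t=0$, then $a=\psi(\rho)_C$ for some root $\rho$ with base $u$;
2. if $(u,t)$ is a sink, then $a$ falsifies $C$.

We call this state a *checker at $u$ of age $t$*. For a root $\rho$ with base $u$, let $Q_\rho$ be the set of existing checkers of the form $[u,0,C,\psi(\rho)_C]$.

*Step 3 (summation).* For each edge $\xi$ of $D$ from $(u,t)$ to $(u',t+1)$ with event $e$, add
$$[u,t,C,a]\xrightarrow{e}[u',t+1,C,a+\psi(\xi)_C]$$
whenever both states exist.

*Step 4 (masking).* Add an unobservable transition from $h_u$ to every checker at $u$.

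*Step 5 (strong case only).* For each root $\rho=(u',e,u)$, add $e$-transitions from $h_{u'}$ to all states of $Q_\rho$. If there is an initial root $\rho$, make the states of $Q_\rho$ initial.

Step 4 hides the computation from the observer. It also creates checkers with arbitrary partial sums in the middle of a computation. The definition of a maximal branch ensures that these checkers expire before the branch ends.

**Theorem 2.** *Fix $k$. Let $F$ be any frame, let $K\in\mathbb N$, and choose weak or strong opacity. Let $\varphi$ be a $k$-CNF formula with $m$ clauses and a sufficiently large number $v$ of variables, where*
$$v+v/\log v\le\log T-3\log(K+1).\tag{1}$$

*(a) One can construct deterministically a system that realizes $F$, has width at most $1+(K+1)m(4v^2)^k$, and is $K$-step opaque if and only if $\varphi$ is unsatisfiable.*

*(b) One can construct at random a system that realizes $F$ and has width at most $1+(K+1)m2^k$. It is $K$-step opaque if $\varphi$ is unsatisfiable. Otherwise, it violates $K$-step opacity with probability at least $3/4$.*

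*Both constructions take time $|F|$ times a polynomial in $K$, $\log|F|$, and the stated width bound.*

*Proof.* By Lemma 1 and (1), Lemma 2 applies. Build $G_\varphi$ from the labeling in part (a) or (b) of that lemma.

*The observer.* Let $Y_u$ consist of $h_u$ and all checkers at $u$. Then $UR(X_0)=Y_{u_0}$. An event $e$ is enabled in $Y_u$ exactly when $f(u,e)$ is defined. In that case, all $e$-successors of $Y_u$ lie in $Y_{f(u,e)}$, and they include its hub. By Step 4, the next estimate is all of $Y_{f(u,e)}$.

The sets $Y_u$ are distinct, and $Y_u$ contains a secret state exactly when $u\in R$. Hence $G_\varphi$ realizes $F$. The width bounds follow from $|A_C|\le(\max_iq_i)^k$, and the time bound follows from Lemma 2 and Steps 1–5.

*The sets at the roots.* We claim that, for every root $\rho$,
$$Q_\rho\subseteq Z_\rho\subseteq Q_\rho\cup\{\text{checkers of age at least }g(\rho)\}.\tag{2}$$

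In the weak case, $Z_\rho$ consists of all checkers at the marked state $\rho$. Those of age zero form $Q_\rho$. If one has age $t\ge1$, then a branch of length $t$ returns to $\rho$, so $t\ge g(\rho)$.

In the strong case, let $\rho=(u',e,u)$. The hub $h_u$ is secret, and checkers have no outgoing unobservable transitions. Thus $Z_\rho$ consists of $Q_\rho$ and the $e$-successors of the checkers at $u'$. If such a successor has age $t$, then $t\le K$ and $(u',t-1)$ is a node of $D$. A branch of length $t$ therefore has last transition $\rho$, so $t\ge g(\rho)$. For the initial root, $Z_\rho=Q_\rho$. This proves (2).

In both cases, $\Phi_e$ acts on a set of checkers by the transitions of Step 3 alone.

*Unsatisfiable formulas.* Take any branch and extend it to a complete branch $(\rho,\beta)$. Its assignment falsifies some clause $C$. The checkers for $C$ that record the partial sums along this branch all exist, including the last one. The first of them belongs to $Q_\rho\subseteq Z_\rho$. Hence the original branch has a nonempty set. By Theorem 1, $G_\varphi$ is opaque.

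*Satisfiable formulas.* By Lemma 2, some maximal branch $(\rho,\beta)$ has a satisfying assignment. This is certain in case (a) and has probability at least $3/4$ in case (b).

No checker in $Q_\rho$ can follow $\beta$ to its end, since the last checker would have to falsify its clause. By (2), every other member of $Z_\rho$ has age at least $g(\rho)>K-|\beta|$, so it cannot make $|\beta|$ steps. The set of the branch is therefore empty. By Theorem 1, $G_\varphi$ is not opaque. $\square$

### C. Consequences

Running times are asymptotic, so we pass to sequences of frames.

**Definition 4.** Fix one of the two notions. A sequence of pairs $(F_n,K_n)$ with $T_n$ branches is *admissible* if

1. $\log T_n=\Theta(n)$;
2. $K_n=2^{o(n)}$;
3. for some $\sigma>0$, the pair $(F_n,K_n)$ can be computed from $n$ in time $O(T_n^{1-\sigma})$.

The first condition excludes very sparse sequences. The third includes $|F_n|=O(T_n^{1-\sigma})$. Some such condition is natural, since trees that are almost as small as the observer leave nothing to gain. No condition is placed on the shape of the frames.

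**Theorem 3.** *Let $(F_n,K_n)$ be any admissible sequence. Consider deciding $K_n$-step opacity for systems that realize $F_n$, with the observer supplied as part of the input.*

*(a) Under SETH, no deterministic algorithm runs in time $O(T_n^{1-\epsilon}w^c)$ for constants $\epsilon>0$ and $c$.*

*(b) Under randomized SETH, for every $\epsilon>0$ there is a $c$ such that no bounded-error algorithm runs in time $O(T_n^{1-\epsilon})$ on the systems of width at most $c(K_n+1)\log T_n$.*

*Proof.* (a) Suppose that such an algorithm exists, and put $\epsilon'=\min\{\epsilon,\sigma,1\}$. Let a $k$-CNF formula with $v$ variables be given. After removing repeated clauses, it has $v^{O(k)}$ clauses.

By the first condition of Definition 4, we can choose $n=\Theta(v)$ with $\kappa v\le\log T_n\le v$, where $\kappa>0$ depends only on the sequence. Let $v'$ be the largest number of variables that satisfies (1) for $(F_n,K_n)$. By the second condition, $v'=\log T_n-o(v)$.

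Assign $v-v'$ of the variables in all possible ways. Apply Theorem 2(a) to each remaining formula, and run the algorithm on the resulting system. The original formula is unsatisfiable exactly when all these systems are opaque. Each system has width $2^{o(v)}$ and is built in time $T_n^{1-\sigma}2^{o(v)}$. The total time is at most
$$2^{v-v'}\,T_n^{1-\epsilon'}\,2^{o(v)}\le2^{(1-\kappa\epsilon')v+o(v)}.$$
Since $\kappa\epsilon'$ does not depend on $k$, this contradicts SETH.

(b) Suppose that one $\epsilon>0$ works for every $c$. First sparsify the formula with $\eta=\kappa\epsilon'/2$. Then proceed as above with each sparse formula, using Theorem 2(b). Every formula now has $O(v)=O(\log T_n)$ clauses. Hence the width is at most $c(K_n+1)\log T_n$, for a constant $c$ depending on $k$, $\eta$, and $\kappa$.

Repeat the algorithm $O(v)$ times on each system and take the majority. With probability $1-o(1)$, all answers are then correct. The overall error probability is at most $1/4+o(1)$, and the time is $2^{(1-\kappa\epsilon'/2)v+o(v)}$. This contradicts randomized SETH. $\square$

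The *growth rate* $\lambda$ of a frame is the spectral radius of the adjacency matrix, with multiplicities, of its part reachable from $R$.

**Corollary 1.** *Assume SETH, and let $\epsilon>0$.*

*(a) Fix any frame with $\lambda>1$. For the systems that realize it, $K$-step weak and strong opacity can be decided in time $\lambda^{K+o(K)}|X|^{O(1)}$. Neither can be decided in time $\lambda^{(1-\epsilon)K}|X|^{O(1)}$.*

*(b) Fix $K$ and a rational $\zeta\ge0$. Consider systems with $\ell$ observable events and $N=\lceil\ell^\zeta\rceil$ estimates. For $K\ge2$, weak opacity cannot be decided in time $(N\ell^K)^{1-\epsilon}w^{O(1)}$. For $K\ge1$, strong opacity cannot be decided in time $(N\ell^{K+1})^{1-\epsilon}w^{O(1)}$.*

*Proof.* (a) By Gelfand's formula, the part reachable from $R$ has $\lambda^{K+o(K)}$ paths of length at most $K$. Each of its states is within $|U|$ steps of $R$, so $T=\lambda^{K+o(K)}$ for both notions. Also, $w\le|X|\le|U|w$. Apply Theorem 1, and apply Theorem 3(a) with $K_n=n$.

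(b) Put $\ell=2^n$. Take $N$ marked states on which every event acts as a cyclic shift. The frame has size $O(N\ell)$. The number of branches is $\Theta(N\ell^K)$ for weak opacity and $\Theta(N\ell^{K+1})$ for strong opacity. Theorem 3(a) applies. $\square$

**Example 2.** Consider the frame with one marked state and $\ell$ loops. For systems that realize it, 1-step weak opacity takes time $\tilde O(\ell)$. Under SETH, 1-step strong opacity cannot be decided in time $\tilde O(\ell^{2-\epsilon})$. Thus the defect in Example 1 cannot be repaired by keeping one tree per estimate and computing better root sets in near-linear time. $\square$

The systems in Theorem 2 have at least as many states as the frame. The following direct construction shows that the product of the observer size and the tree size also remains necessary when the system is small.

**Proposition 1.** *Let $\varphi$ be a CNF formula with $v$ variables and $m$ clauses, and write $v=a+K$ with $a,K\in\mathbb N$. There is a system with two observable events, at most $(m+1)(v+1)$ states, and at most $2^{a+1}+K$ estimates, for which $K$-step weak opacity and $K$-step strong opacity are each equivalent to unsatisfiability of $\varphi$.*

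*Proof.* Take states $h_t$ and $(C,t)$ for $0\le t\le v$ and all clauses $C$. Those with $t=0$ are initial, and only $h_a$ is secret. For $t<v$ and $e\in\{0,1\}$, add $h_t\xrightarrow{e}h_{t+1}$. Add $(C,t)\xrightarrow{e}(C,t+1)$ unless giving variable $t+1$ the value $e$ satisfies $C$. For $t>a$, add unobservable transitions from $h_t$ to all states $(C,t)$.

Stage $t$ has at most $2^t$ estimates if $t\le a$, and exactly one otherwise. Observations shorter than $a$ violate neither notion. Every other generated observation $\alpha$ has stage $a$ in its window. A run with observation $\alpha$ can avoid $h_a$ exactly when the partial assignment $\alpha$ leaves some clause unsatisfied. Hence each notion fails exactly when $\varphi$ is satisfiable. $\square$

With $a=\lfloor v/2\rfloor$, SETH therefore excludes time $(N+2^K)^{2-\epsilon}|X|^{O(1)}$ for two observable events.

## VI. Verification for Systems with Small Estimates

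The hard systems of Theorem 3(b) have width $O(\log T)$ when $K$ is bounded, with a constant that depends on $\epsilon$. This section shows that the constant must indeed grow as $\epsilon$ decreases.

**Theorem 4.** *For all constants $c\ge1$ and $\eta\in(0,1)$, there is an $\epsilon>0$ with the following property. For finite $K$, both $K$-step weak and $K$-step strong opacity of systems with $w\le c\log T$ can be decided deterministically in time*
$$\tilde O\big(T^{1-\epsilon}+|F|\,T^{\eta}\big).$$

*Proof.* Since $\Phi_e(\emptyset)=\emptyset$, it suffices to test the complete branches. Associate the set $Y_u$ with the node $(u,t)$ of $D$, and a one-element set with the source. Let the edge of a root $\rho$ map that element to $Z_\rho$. Every edge of $D$ now carries a union-preserving map.

Put $\theta=\lceil T^{\eta/2}\rceil$. Call a node *heavy* if it is the source or has more than $\theta$ paths to sinks, and *light* otherwise. Sinks are light, and so are the successors of light nodes. Every complete branch thus splits at a unique last heavy node. For each heavy node $x$, form two lists.

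* For each path from the source to $x$, the list $\mathcal A_x$ contains the set produced by that path.
* For each path from $x$ to a sink whose second node is light, the list $\mathcal B_x$ contains the set of elements at $x$ that have a nonempty image along that path.

Because the maps preserve unions, some branch has an empty set exactly when, for some $x$, a member of $\mathcal A_x$ is disjoint from a member of $\mathcal B_x$. The lists satisfy
$$\sum_x|\mathcal A_x||\mathcal B_x|\le T,\qquad \sum_x|\mathcal A_x|\le1+\frac{(K+1)T}{\theta},\qquad \sum_x|\mathcal B_x|\le|D|\theta.$$

The first sum counts the complete branches. For the second, each nonempty path to a heavy node extends to more than $\theta$ complete branches, and each complete branch has at most $K+1$ nonempty prefixes. For the third, each edge from a heavy node to a light node contributes at most $\theta$ entries.

A forward pass over the heavy nodes and a backward pass over the light nodes produce all lists in time $\tilde O(T/\theta+|F|\theta)$. Cut the lists into blocks of at most $\theta$ entries. The number of pairs of blocks to compare is at most
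$$\sum_x\Big(\frac{|\mathcal A_x|}{\theta}+1\Big)\Big(\frac{|\mathcal B_x|}{\theta}+1\Big)=O\Big(\frac{(K+1)T}{\theta^2}+|D|\Big).$$

Since $w\le(2c/\eta)\log\theta$, the orthogonal vectors algorithm compares each pair in time $O(\theta^{2-\gamma})$, for some $\gamma\in(0,1)$. The total time is $\tilde O(T\theta^{-\gamma}+|F|\theta^2)$. Take $\epsilon=\gamma\eta/2$. $\square$

**Remark 1.** On an admissible sequence, choosing $\eta<\sigma$ gives a polynomial improvement over the trees for every fixed $c$. If $K_n$ is bounded, Theorem 3(b) shows that, under randomized SETH, no single improvement of the exponent works for all $c$.

## VII. Verification for Infinite-Step Weak and Strong Opacity

The verifier of [1] for infinite-step strong opacity is built on top of the observer, but it can be exponentially larger. Even fixing the observer does not generally make either infinite-step notion easier.

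**Theorem 5.** *Fix a frame $F$. For the systems that realize $F$, deciding infinite-step weak opacity and deciding infinite-step strong opacity are PSPACE-complete if $\lambda>1$. Both problems belong to coNP otherwise.*

*Proof.* By Theorem 1, a violation is a branch with an empty set. It can be guessed event by event, storing only a state of $F$ and a subset of its estimate. Hence both problems are in PSPACE, and a shortest violating branch has length at most $|U|2^w$.

Suppose that $\lambda\le1$. Every strongly connected component reachable from $R$ is then a simple cycle or a single state without a loop. A violating branch is described by at most $|U|$ numbers of turns around cycles, written in binary, and by connecting paths of bounded length. Repeated squaring of Boolean matrices computes its set in polynomial time. Both problems are therefore in coNP.

Suppose that $\lambda>1$. Some state $z$ reachable from $R$ then has two transitions, with events $e_0\neq e_1$, that stay in its strongly connected component. Let $B$ be a nondeterministic automaton over $\{0,1\}$ with at least one state.

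Take the hubs of Section V-B and a non-secret checker $[u,p]$ for each $u\in U$ and each state $p$ of $B$. Along a transition $(u,e,u')$ of $F$, the checker $[u,p]$ moves to $[u',p]$. The exception is $(u,e)=(z,e_i)$, where it moves to every $[u',p']$ such that $p\xrightarrow{i}p'$ in $B$. Add unobservable transitions from $h_u$ to all checkers at $u$. Make $h_{u_0}$ and all checkers at $u_0$ initial. As in Theorem 2, this system realizes $F$.

If every binary word labels a path of $B$, then every generated observation has a run consisting of checkers only. The system is infinite-step strong opaque, and hence weak opaque.

Otherwise, let $i_1\cdots i_s$ label no path of $B$. From a marked state, follow a path to $z$. Then take $e_{i_1},\ldots,e_{i_s}$ in turn, returning to $z$ by a shortest path after each event. No checker can follow this branch, and no checker has a transition to a hub. The branch has an empty set in the weak sense, so both notions fail. PSPACE-hardness follows from the mortality result in Section II. $\square$

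## VIII. Conclusions and Future Work

Under SETH, the number of nodes in the state-trees gives the complexity of $K$-step weak opacity on every admissible sequence of observers, up to a subpolynomial factor and a polynomial in the width. The same holds for strong opacity once the trees are rooted at transitions. On these sequences, a polynomial improvement is possible for estimates of logarithmic size.

Two gaps remain. For growing $K$, the width at which improvement stops is located only between $\log T$ and $K\log T$. In addition, our bounds ignore factors polynomial in $K$, so they do not give the exact exponent for fixed observers whose trees grow polynomially.
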